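\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}^3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\TV}{\mathrm{TV}}

\title{Efficient Estimation for the Three-Dimensional Stochastic Allen--Cahn Equation from a Single Snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the renormalised stochastic Allen--Cahn equation with space--time white noise on the three-dimensional torus, observed at one time and up to spatial frequency $N$. In dimensions one and two, such a snapshot identifies only the ratio of the diffusivity to the noise variance. We prove that in dimension three it identifies both of them, and also the midpoint of the two phases, but not the linear reaction coefficient.

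Explicit estimators built from the quadratic variation and from the fourth and third empirical cumulants are jointly asymptotically normal, with rates $N^{3/2}$, $N^{1/2}$ and $(\log N)^{1/2}$, for every initial condition. These rates and the limiting variances are optimal. In equilibrium the result is local asymptotic normality of the family of $\Phi^4_3$ measures, with an explicit Fisher information. The proof replaces the unknown likelihood by an exponential family and determines the free energy of that family up to a convergent term.
\end{abstract}

\section{Introduction}

The subject of this paper is statistical inference for the stochastic Allen--Cahn equation in three space dimensions,
\begin{equation}\label{eq:AC}
\frac{\partial u}{\partial t}=\varepsilon\Delta u+a(u-c)-(u-c)^3+\sigma\dot W,\qquad (t,x)\in[0,T]\times\T .
\end{equation}
Here $\T=(\R/\mathbb Z)^3$, $\dot W$ is a space--time white noise, $\varepsilon>0$ is the diffusivity, $\sigma>0$ is the noise level, $c\in\R$ is the midpoint of the two phases, and $a\in\R$. The usual reaction term $u-u^3$ corresponds to $a=1$, $c=0$. The equation has to be renormalised, and its solution is a distribution without point values. We therefore observe one image of finite resolution: the projection $u_N$ of $u(T,\cdot)$ onto the frequencies $|k|_\infty\le N$, or equivalently the values of $u_N$ on a regular grid of $n=(2N+1)^3$ points. The four parameters are unknown and fixed, $T$ is fixed, and $N\to\infty$.

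\medskip

Our starting point is the work of Chony Acosta, Olivera and Tudor \cite{COT}. They estimate $\varepsilon$ consistently from power variations in dimension one, with $\sigma=1$ known, and leave asymptotic normality open. Their motivation is that $\sqrt\varepsilon$ is the thickness of the interfaces in a separating mixture. A real mixture is three-dimensional, however, and its noise level is not given. The second point is a serious obstruction, because the spatial quadratic variation only sees
\[
\kappa=2\varepsilon/\sigma^2 .
\]
In dimensions one and two no other statistic does better, since the equilibrium law is equivalent to a Gaussian measure that depends on $\kappa$ alone \cite{Nelson}; see also \cite[Proposition 2.3]{HT21}. For the linear equation the obstruction persists in dimension three. This is the familiar impossibility of separating scale and variance for Gaussian fields in low dimension \cite{Zhang,Anderes}.

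\medskip

Central limit theorems for diffusivity estimators in semilinear equations that need no renormalisation can be found in \cite{PS,CKP,HT23}. Reaction terms have been estimated from trajectories, using a long time horizon \cite{HT23}, a vanishing diffusivity \cite{GR}, or, for linear equations, the order condition of \cite{HR}. Learning the couplings of a field theory from images of finite resolution has been proposed in physics \cite{Ott}. The closest rigorous results concern the invariant measure of \eqref{eq:AC}, the $\Phi^4_3$ measure. It is singular with respect to the Gaussian free field \cite{BG21,HKN} and with respect to its own smooth translates \cite{HP}. The idea that Wick powers detect the interaction comes from these works. They prove singularity, and do not give limit laws, likelihood expansions or lower bounds for estimation. We know of no earlier result of these kinds for the $\Phi^4_3$ model.

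\medskip

We show that in dimension three the nonlinearity removes the obstruction, and we determine exactly how much information a snapshot contains. Let $\bar u=\int u_N$ and
\begin{equation}\label{eq:stats}
S=\frac1n\int|\nabla u_N|^2,\qquad \gamma_3=\int(u_N-\bar u)^3,\qquad
\gamma_4=\int(u_N-\bar u)^4-3\Big(\int(u_N-\bar u)^2\Big)^2 .
\end{equation}
With the explicit constants $J_3\asymp\log N$ and $J_4\asymp N$ defined in \eqref{eq:J}, set
\begin{equation}\label{eq:est}
\widehat\kappa_N=\frac1S,\qquad \widehat\varepsilon_N=-\frac{6J_4S^3}{\gamma_4},\qquad
\widehat c_N=\bar u+\frac{\widehat\varepsilon_N\gamma_3}{6J_3S^2}.
\end{equation}
We prove that, for every initial condition and every $T>0$,
\begin{equation}\label{eq:clt}
\Big(\sqrt n(\widehat\kappa_N-\kappa),\ \sqrt{J_4}(\widehat\varepsilon_N-\varepsilon),\ \sqrt{J_3}(\widehat c_N-c)\Big)
\xrightarrow{\ d\ }\mathcal N\Big(0,\ \mathrm{diag}\big(2\kappa^2,\tfrac23\kappa^2\varepsilon^4,\tfrac16\kappa\varepsilon^2\big)\Big)
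\end{equation}
(Theorem~\ref{thm:clt}). The equilibrium experiment is locally asymptotically normal, and the covariance in \eqref{eq:clt} is the inverse of its Fisher information (Theorem~\ref{thm:lan}). In or out of equilibrium, no estimator improves on \eqref{eq:clt} outside a Lebesgue null set of parameters (Theorem~\ref{thm:eff}). The remaining parameter $a$ cannot be estimated consistently (Corollary~\ref{cor:ident}).

\medskip

In \cite{COT} the nonlinear component of the solution is an error term. Here it carries the information that separates $\varepsilon$ from $\sigma$. The main difficulty is that $u_N$ has no explicit likelihood, because it interacts with infinitely many unobserved modes. We integrate out these modes one octave at a time. We use the renormalised potential as an approximate solution of Polchinski's equation \cite{Pol}, in the spirit of \cite{GM}. The defect is a Wick polynomial of size $N^{-1/2}$, which we control by the variational method of Barashkov and Gubinelli \cite{BG20}. Since logarithmic losses are harmless, only the first and simplest step of that method is needed.

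\medskip

Section~2 defines the model and lists the known facts that we use. Section~3 analyses the nonlinear component and obtains the approximate likelihood. Section~4 contains the statistical results. Two deterministic estimates are proved in the appendix.

\section{Preliminaries}

Integrals without a domain are over $\T$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\T)$. We write $\widehat f(k)=\int f(x)e^{-2\pi ik\cdot x}dx$, $\omega_k=1+4\pi^2|k|^2$, $\|f\|_{W^{s,p}}=\|(1-\Delta)^{s/2}f\|_{L^p}$ and $H^s=W^{s,2}$. Let $\Lambda_N=\{k\in\mathbb Z^3:|k|_\infty\le N\}$. Let $E_N$ be the space of real functions with spectrum in $\Lambda_N$, and $\Pi_N$ the projection onto it. Throughout, $N\ge2$.

A \emph{cutoff} is an even, finitely supported function $\chi:\mathbb Z^3\to[0,1]$. It defines a kernel $C$ by $\widehat C(k)=\chi(k)/\omega_k$, and a centred Gaussian measure $\mu_\chi$ with covariance $C(x-y)$. Products and integer powers of kernels are pointwise, and $*$ denotes convolution. Wick products are taken with respect to $C$. In particular $\wick{\phi^j}=\mathrm{He}_j(\phi;C(0))$, where $\sum_j \mathrm{He}_j(y;v)t^j/j!=e^{ty-vt^2/2}$. For $g>0$ and $m,h\in\R$, put
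\[
V_\chi(\phi)=\int\Big(\frac g4\wick{\phi^4}+\frac M2\wick{\phi^2}-h\phi\Big),\qquad M=m+6g^2\int C^3,
\]
\[
Z_\chi(g,m,h)=\int e^{-V_\chi}d\mu_\chi,\qquad \nu_\chi=Z_\chi^{-1}e^{-V_\chi}\mu_\chi .
\]
The parameter $h$ is auxiliary. When $\chi=1_{\Lambda_N}$ we write $C_N$, $Z_N$, $\nu_N$, and we define
\begin{equation}\label{eq:J}
J_p=\int C_N^p=\sum_{\substack{k_1,\dots,k_p\in\Lambda_N\\k_1+\dots+k_p=0}}\frac1{\omega_{k_1}\cdots\omega_{k_p}},\qquad p=3,4.
\end{equation}

We parametrise \eqref{eq:AC} by $\theta=(\kappa,\varepsilon,c,a)\in\Theta=(0,\infty)^2\times\R^2$. By the scaling of white noise, the substitution $\phi(t,x)=\sqrt\kappa\,(u(t/\varepsilon,x)-c)$ turns \eqref{eq:AC} into
\begin{equation}\label{eq:phi}
\frac{\partial\phi}{\partial t}=(\Delta-1-m)\phi-g\phi^3+\sqrt2\,\dot W,\qquad g=\frac1{\kappa\varepsilon},\quad m=-1-\frac a\varepsilon .
\end{equation}
The solution of \eqref{eq:AC} is defined from the renormalised solution of \eqref{eq:phi} by this substitution. Let $\mathcal X$ be the closure of the smooth functions in the H\"older--Besov space $\mathcal C^{-3/5}(\T)$. We use the following known facts.
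\begin{itemize}
\item Fix a smooth, radial, nonincreasing, compactly supported $\psi:\R^3\to[0,1]$ equal to $1$ near $0$. For $h=0$ and $\chi=\psi(\cdot/\lambda)^2$, the measures $\nu_\chi$ converge weakly as $\lambda\to\infty$ to the $\Phi^4_3$ measure $\nu$ \cite{BG20,CGW}.
\item After the noise is mollified and a diverging multiple of $\phi$ is added, the solutions of \eqref{eq:phi} converge to a global Markov process on $\mathcal X$ \cite{Hairer,MW}. With the corresponding choice of the finite part of the counterterm, which we adopt, $\nu$ is invariant for this process \cite{HMat}, \cite[Section 6]{CGW}. Another choice only relabels $a$.
\item This process is strong Feller \cite{HM}, and its transition probabilities have full support in $\mathcal X$ \cite{HS}.
\end{itemize}

Let $P_\theta$ be the equilibrium law of $u$, that is, the law of $c+\phi/\sqrt\kappa$ for $\phi\sim\nu$. Fix $T>0$ and an initial law on $\mathcal X$, the initial condition being independent of the noise. Let $Q_\theta$ be the law of $u(T)$. We also allow a stationary start, in which case $Q_\theta=P_\theta$. Both families are measurable in $\theta$, as limits of regularisations that are continuous in $\theta$. The corresponding laws of $u_N=\Pi_Nu$ are denoted by $P^N_\theta$ and $Q^N_\theta$.

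\begin{remark}\label{rem:equiv}
The measures $Q_\theta$ and $P_\theta$ are equivalent. Indeed, let $\mathcal P$ be the transition operator of $u$ over the time $T/2$. Each of $Q_\theta(A)$ and $P_\theta(A)$ is the integral of the continuous function $\mathcal P1_A\ge0$ against a measure of full support. Each of them therefore vanishes if and only if $\mathcal P1_A\equiv0$.
\end{remark}

\section{Analysis of the nonlinear component}

Fix a large constant $L$. We call a cutoff \emph{admissible at scale $N$} if it equals $1$ on $\Lambda_{N/L}$, vanishes outside $\Lambda_{LN}$, and satisfies $\sum_k|\chi(k+e_i)-\chi(k)|\le LN^2$ for the three basis vectors $e_i$. These cutoffs form a convex set. Choose $\lambda_0$ such that $\psi(\cdot/\lambda_0)=1$ on $[-1,1]^3$. For $L$ large enough, $\psi(\cdot/(\lambda_0N))^2$ is admissible at scale $N$, and so is $1_{\Lambda_{N'}}$ for $N\le N'\le2N$.

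The constants in $\lesssim$ are uniform in $N$, in admissible cutoffs, and in $(g,m,h)$ on compact subsets of $(0,\infty)\times\R^2$. We write
\[
x\preceq y\quad\text{if}\quad x\lesssim(\log N)^{b}\,y\ \text{ for an absolute constant } b .
\]
Appendix B shows that
\begin{equation}\label{eq:conv}
\widehat{C^2}(k)\lesssim\omega_k^{-1/2},\qquad \widehat{C^3}(k)\lesssim\log N,\qquad J_3\asymp\log N,\qquad J_4\asymp N .
\end{equation}
In particular $|M|\preceq1$. Note also that $C(0)\lesssim N$.

\subsection{Regularity and concentration}

Let $\chi$ be admissible. Let $B$ be a standard Brownian motion in the Euclidean space $E_{LN}$, and let $\mathcal J$ be the Fourier multiplier with symbol $\widehat C^{1/2}$. Put $X_t=\mathcal JB_t$ and $X=X_1$, so that $X\sim\mu_\chi$. Wick powers of $X_t$ are taken with respect to $tC$, which makes them martingales. The leading nonlinear component and the corrected field are
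\[
Y=\int_0^1C*\wick{X_t^3}\,dt,\qquad U=X-gY .
\]
Wick products of $U$ are taken with respect to $C$.

Moments of these fields are sums over graphs. For a multigraph $\Gamma$ with oriented edges, let $\mathcal I(\Gamma)=\sum\prod_e\omega_{k_e}^{-1}$. The sum runs over all assignments of frequencies $k_e\in\Lambda_{3LN}$ to the edges such that the incoming and outgoing frequencies have the same sum at each vertex. The next lemma is a form of power counting \cite{Weinberg}. It is proved in Appendix A.

\begin{lemma}\label{lem:graph}
Let $\Gamma$ be a connected multigraph without loops, with at most $14$ vertices. Suppose that $q$ vertices have degree $6$ and that the others have degree at most $4$. Then $\mathcal I(\Gamma)\preceq N^{q+1}$. Moreover $\mathcal I(\Gamma)\preceq N^{q}$, unless $\Gamma$ has exactly two vertices and at least four edges.
\end{lemma}

\begin{lemma}\label{lem:reg}
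We have
\[
\E\|Y\|_{H^{1/2}}^2+\E\|U\|^8_{W^{-1/2,8}}+\E\|\wick{U^2}\|^4_{W^{-1,4}}+\E\|\wick{U^3}-\wick{X^3}\|^2_{H^{-1}}\preceq1 .
\]
\end{lemma}

\begin{proof}
All these fields are stationary in space and lie in Wiener chaoses of bounded order. For such a field $F$, hypercontractivity gives $\E\|F\|_{W^{s,p}}^p\lesssim(\E\|F\|_{H^s}^2)^{p/2}$. It is therefore enough to bound second moments of $H^s$ norms.

By \eqref{eq:conv}, $\E|\widehat Y(k)|^2\le6\omega_k^{-2}\widehat{C^3}(k)\preceq\omega_k^{-2}$. Since $\sum_{\Lambda_{LN}}\omega_k^{-3/2}\lesssim\log N$, the first two terms are $\preceq1$.

For the other two, expand
\begin{equation}\label{eq:star}
\wick{U^p}=\sum_{j=0}^p\binom pj(-g)^j\,\wick{X^{p-j}}\,Y^j .
\end{equation}
Draw the $j$th term as a root with $p-j$ free legs, joined by one edge to each of $j$ further vertices with three free legs each. By Wick's theorem, the expectation of a product of such terms is a sum over the pairings of the free legs in which no two legs of the same vertex are paired. The resulting graphs have no loops. Each edge carries a kernel $tC$ with $t\in[0,1]$, so its Fourier weight lies between $0$ and $\omega_k^{-1}1_{\Lambda_{LN}}(k)$.

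A squared $H^{-1}$ norm gives two roots and one additional edge between them, of weight $\omega_k^{-1}$ with $k\in\Lambda_{3LN}$. The graphs are thus connected, with all degrees at most $4$. For $\wick{U^2}$ the roots have degree $3$. For $\wick{U^3}-\wick{X^3}$ there are at least four vertices. In both cases the second bound of Lemma~\ref{lem:graph} applies with $q=0$.
\end{proof}

Consider now a Wick polynomial on $E_{LN}$,
\[
\mathcal R(\phi)=\sum_{k_1+\dots+k_p=0}r(k_1,\dots,k_p)\,\wick{\widehat\phi(k_1)\cdots\widehat\phi(k_p)},
\]
where $r$ is real and even, and may be taken symmetric. We call $\mathcal R$ \emph{normalised} if either $p\in\{4,6\}$ and $|r|\le N^{1-p/2}$, or $p=2$ and $|r(k,-k)|\le\omega_k^{1/2}/N$.

\begin{lemma}\label{lem:shift}
Let $\mathcal R$ be normalised. Then $|\E\mathcal R(U)|\preceq1$, and $|\E\mathcal R(U)|\preceq N^{-1}$ if $p=2$. There is a random variable $\Xi\ge0$ with $\E\,\Xi\preceq N^{-1/2}$ such that
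\[
|\mathcal R(U+K)-\E\mathcal R(U)|\le\Xi\,(1+\|K\|_{H^1})^6\qquad\text{for all }K\in E_{LN}.
\]
\end{lemma}

\begin{proof}
Let first $p\in\{4,6\}$. The binomial formula for Wick products gives
\[
\mathcal R(U+K)=\mathcal R(U)+\sum_{j=1}^p\binom pj\sum_{l\in\Lambda_{LN}^j}\mathcal T_j(l)\,\widehat K(l_1)\cdots\widehat K(l_j).
\]
Here $\mathcal T_j(l)=\sum_k r(k,l)\wick{\widehat U(k_1)\cdots\widehat U(k_{p-j})}$, and the sum is restricted by $\sum k_i+\sum l_i=0$. By the Cauchy--Schwarz inequality, the sum over $l$ is at most $\Xi_j\|K\|_{H^1}^j$ in absolute value, where
\[
\Xi_j^2=\sum_l|\mathcal T_j(l)|^2\,\omega_{l_1}^{-1}\cdots\omega_{l_j}^{-1}.
\]
Put also $\Xi_0=|\mathcal R(U)-\E\mathcal R(U)|$.

Expand $U=X-gY$ as in \eqref{eq:star}. Then $\E\,\Xi_j^2$ is a sum over loopless graphs with two roots of degree $p$, each carrying a factor $r$, and at most $12$ other vertices, all of degree $4$. Each of these other vertices is adjacent to a root. For $j\ge1$ the weights $\omega_{l_i}^{-1}$ are $j$ edges between the roots, so the graphs are connected. For $j=0$ the disconnected graphs add up to $(\E\mathcal R(U))^2$, which has been subtracted. Lemma~\ref{lem:graph} yields $\E\,\Xi_j^2\preceq N^{-2}N$ for $p=4$, and $\E\,\Xi_j^2\preceq N^{-4}N^3$ for $p=6$. We may thus take $\Xi=\sum_{j=0}^p\binom pj\Xi_j$. The graphs for $\E\mathcal R(U)$ are connected and have one root. They are bounded, up to logarithms, by $N^{-1}N$ and $N^{-2}N^2$ respectively.

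Now let $p=2$, and let $\mathsf r$ be the multiplier with symbol $r_k=r(k,-k)$. Then
\[
\mathcal R(U+K)=\mathcal R(X)-2g\langle\mathsf rX,Y\rangle+2\langle\mathsf rX,K\rangle+\langle\mathsf r(K-gY),K-gY\rangle .
\]
The last term is bounded by $N^{-1}\|K-gY\|_{H^{1/2}}^2$, and Lemma~\ref{lem:reg} controls $Y$. Both $\E\mathcal R(X)^2$ and $\E\|\mathsf rX\|_{H^{-1}}^2$ are at most $2\sum_{\Lambda_{LN}} r_k^2\omega_k^{-2}\lesssim N^{-1}$. Finally, with $X'=C*\mathsf rX$, the product formula gives
\[
\langle\mathsf rX,Y\rangle=\int_0^1\Big(\int\wick{X'X_t^3}+3t\sum_kr_k\widehat C(k)^2\int\wick{X_t^2}\Big)dt .
\]
This variable is centred. Up to a constant, its variance is at most
\[
\sum_kr_k^2\,\widehat C(k)^3\,\widehat{C^3}(k)+\Big(\sum_k|r_k|\widehat C(k)^2\Big)^2\sum_k\omega_k^{-2}\preceq N^{-2}.
\]
These bounds prove both claims for $p=2$.
\end{proof}

We now transfer this Gaussian estimate to the interacting measure.

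\begin{proposition}\label{prop:conc}
If $\mathcal R$ is normalised, then $\int|\mathcal R-\E\mathcal R(U)|\,d\nu_\chi\preceq N^{-1/2}$.
\end{proposition}

\begin{proof}
We use the Bou\'e--Dupuis formula \cite{BD,Ust}. If $F:E_{LN}\to\R$ is continuous, bounded below and of polynomial growth, then
\begin{equation}\label{eq:BD}
-\log\E e^{-F(X)}=\inf_\beta\E\Big[F\Big(X+\int_0^1\mathcal J\beta_t\,dt\Big)+\frac12\int_0^1\|\beta_t\|_{L^2}^2dt\Big],
\end{equation}
where $\beta$ ranges over the progressively measurable drifts. Write $V=V_\chi$ and
\[
G=\big(N^{1/2}|\mathcal R-\E\mathcal R(U)|\big)^{1/6}.
\]
Since $G$ grows at most linearly, \eqref{eq:BD} applies to $F=V$ and to $F=V-G$.

As in \cite{BG20}, write $\beta_t=-g\mathcal J\wick{X_t^3}+w_t$, and put $K=\int_0^1\mathcal Jw_t\,dt$. The argument of $F$ in \eqref{eq:BD} is then $U+K$, and $\|K\|_{H^1}^2\le\int_0^1\|w_t\|_{L^2}^2dt$. Only drifts of finite cost matter. For these, $\int_0^1\|w_t\|^2_{L^2}dt$ and $\|K\|_{L^4}^4$ are integrable. The martingale property gives
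\[
\E\int_0^1\langle\mathcal J\wick{X_t^3},w_t\rangle dt=\E\langle\wick{X^3},K\rangle .
\]
Expanding $V(U+K)$, we find that the cost for $F=V$ equals
\begin{equation}\label{eq:cost}
\alpha+\E\Big[\langle\Phi_1,K\rangle+\langle\Phi_2,K^2\rangle+g\langle U,K^3\rangle+\frac g4\|K\|_{L^4}^4+\frac12\int_0^1\|w_t\|_{L^2}^2dt\Big].
\end{equation}
Here $\alpha=\E V(U)+\frac{g^2}2\E\int_0^1\|\mathcal J\wick{X_t^3}\|^2_{L^2}dt$ does not depend on $w$, and
\[
\Phi_1=g(\wick{U^3}-\wick{X^3})+MU-h,\qquad \Phi_2=\tfrac12(3g\,\wick{U^2}+M).
\]
The choice $w=0$ shows that $-\log Z_\chi\le\alpha$.

H\"older's inequality gives $\|K^2\|_{W^{1,4/3}}\lesssim\|K\|_{L^4}\|K\|_{H^1}$. The fractional Leibniz rule on the torus (see \cite{GKO}) and interpolation give
\[
\|K^3\|_{W^{1/2,8/7}}\lesssim\|K\|_{L^4}^2\|K\|_{W^{1/2,8/3}}\lesssim\|K\|_{L^4}^{5/2}\|K\|_{H^1}^{1/2}.
\]
Lemma~\ref{lem:shift} gives $G(U+K)\le(N^{1/2}\Xi)^{1/6}(1+\|K\|_{H^1})$. By duality and Young's inequality,
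\[
|\langle\Phi_1,K\rangle|+|\langle\Phi_2,K^2\rangle|+g|\langle U,K^3\rangle|+G(U+K)\le\frac g4\|K\|_{L^4}^4+\frac12\|K\|_{H^1}^2+\Upsilon,
\]
where $\Upsilon$ is a constant multiple of
\[
1+\|\Phi_1\|_{H^{-1}}^2+\|\Phi_2\|_{W^{-1,4}}^4+\|U\|_{W^{-1/2,8}}^8+(N^{1/2}\Xi)^{1/3}.
\]
By Lemmas~\ref{lem:reg} and~\ref{lem:shift}, $\E\Upsilon\preceq1$. By \eqref{eq:cost}, the cost for $F=V-G$ is always at least $\alpha-\E\Upsilon$. Hence $\int e^Gd\nu_\chi\le e^{\E\Upsilon}$, so that $\nu_\chi(G>\E\Upsilon+y)\le e^{-y}$ for $y\geq 0$. It follows that $\int G^6d\nu_\chi\preceq1$, which is the claim.
\end{proof}

\subsection{The unobserved modes}

\begin{proposition}\label{prop:step}
Let $\chi_0\le\chi_1$ be admissible at scale $N$, with kernels $C_{(0)}$ and $C_{(1)}$. If $F$ is a measurable function of the modes in $\{\chi_0=1\}$ and $|F|\le1$, then
\[
\Big|\int F\,d\nu_{\chi_1}-\int F\,d\nu_{\chi_0}\Big|\preceq N^{-1/2}.
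\]
Moreover, there is a polynomial $\pi$ of degree at most $8$, depending only on $\chi_0,\chi_1$ and with coefficients $\preceq1$ in absolute value, such that
\[
\Big|\log\frac{Z_{\chi_1}}{Z_{\chi_0}}-\frac34g^2\int\big(C_{(1)}^4-C_{(0)}^4\big)-\pi(g)\Big|\preceq N^{-1/2}.
\]
\end{proposition}

\begin{proof}
Let $D=C_{(1)}-C_{(0)}$. For $s\in[0,1]$, the cutoff $\chi_s=(1-s)\chi_0+s\chi_1$ is admissible and has kernel $C=C_{(0)}+sD$. We have $\widehat D\ge0$ and $\widehat D(0)=0$. Appendix B shows that
\begin{equation}\label{eq:D}
\widehat D\lesssim N^{-2},\qquad \widehat{DC}\lesssim N^{-1},\qquad \big|\widehat{DC^2}(k)-\widehat{DC^2}(0)\big|\lesssim|k|/N .
\end{equation}

Let $\phi_s$ be a Brownian motion in $E_{LN}$ with covariance $D$, started from $\mu_{\chi_0}$. Then $\phi_s\sim\mu_{\chi_s}$. Also $F(\phi_s)=F(\phi_0)$, because $\widehat D=0$ on $\{\chi_0=1\}$. The Wick powers of $\phi_s$ are martingales, and $\partial_sM=18g^2\int DC^2$. We apply It\^o's formula to $e^{-V_{\chi_s}(\phi_s)}$, noting that $e^{-V_{\chi_s}}$ has bounded derivatives. This gives
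\[
\frac d{ds}\int Fe^{-V_{\chi_s}}d\mu_{\chi_s}=\int F\,\mathcal E_s\,e^{-V_{\chi_s}}d\mu_{\chi_s},
\]
where
\[
\mathcal E_s(\phi)=\frac12\big\langle g\,\wick{\phi^3}+M\phi,\ D*(g\,\wick{\phi^3}+M\phi)\big\rangle-9g^2\int DC^2\int\wick{\phi^2}.
\]
The parameter $h$ has dropped out because $\widehat D(0)=0$. Consequently
\begin{equation}\label{eq:flow}
\frac d{ds}\log Z_{\chi_s}=\int\mathcal E_s\,d\nu_{\chi_s},\qquad
\frac d{ds}\int F\,d\nu_{\chi_s}=\mathrm{Cov}_{\nu_{\chi_s}}(F,\mathcal E_s).
\end{equation}

For a kernel $\mathcal K$, write $W_{ij}[\mathcal K]=\iint\mathcal K(x-y)\wick{\phi(x)^i\phi(y)^j}\,dx\,dy$. The product formula gives
\begin{align*}
\langle\wick{\phi^3},D*\wick{\phi^3}\rangle&=W_{33}[D]+9W_{22}[DC]+18W_{11}[DC^2]+6\int DC^3,\\
\langle\wick{\phi^3},D*\phi\rangle&=W_{31}[D]+3\int DC\int\wick{\phi^2},\\
\langle\phi,D*\phi\rangle&=W_{11}[D]+\int DC .
\end{align*}
Therefore
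\[
\mathcal E_s=3g^2\int DC^3+\frac{g^2}2\big(W_{33}[D]+9W_{22}[DC]\big)+gMW_{31}[D]+\mathcal Q+\frac{M^2}2\int DC,
\]
where $\mathcal Q$ is the quadratic Wick polynomial with coefficient
\[
r(k,-k)=9g^2\big(\widehat{DC^2}(k)-\widehat{DC^2}(0)\big)+3gM\,\widehat{DC}(0)+\tfrac12M^2\widehat D(k).
\]
By \eqref{eq:D}, each of $W_{33}[D]$, $W_{22}[DC]$, $NW_{31}[D]$ and $\mathcal Q$ is a normalised polynomial multiplied by a number $\preceq1$. Put
\[
\pi_s(g)=\frac{g^2}2\,\E\big[W_{33}[D](U)+9W_{22}[DC](U)\big].
\]
This is a polynomial in $g$ of degree at most $8$ that does not involve $m$ or $h$. By Lemma~\ref{lem:shift}, $|\pi_s|\preceq1$ on $[1,2]$, so the same bound holds for its coefficients. That lemma also shows that the means of $gMW_{31}[D](U)$ and $\mathcal Q(U)$ are $\preceq N^{-1}$ in absolute value, and so is $M^2\int DC$. Proposition~\ref{prop:conc} now yields
\[
\int\Big|\mathcal E_s-3g^2\int DC^3-\pi_s(g)\Big|\,d\nu_{\chi_s}\preceq N^{-1/2}.
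\]
Insert this in \eqref{eq:flow} and integrate over $s$. Since $4\int DC^3=\partial_s\int C^4$, both claims follow with $\pi=\int_0^1\pi_s\,ds$.
\end{proof}

Let $\widetilde P^N_\theta$ be the law of $c+\phi/\sqrt\kappa$ for $\phi\sim\nu_N$, with $h=0$ and $g,m$ as in \eqref{eq:phi}. This law has an explicit density on $E_N$.

\begin{corollary}\label{cor:tv}
Locally uniformly in $\theta$, we have $\|P^N_\theta-\widetilde P^N_\theta\|_{\TV}\preceq N^{-1/2}$. For each $N$, the law $P^N_\theta$ has a density and is continuous in $\theta$ for the total variation norm.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:step} to the consecutive members of the chain
\[
1_{\Lambda_N}\le1_{\Lambda_{2N}}\le\dots\le1_{\Lambda_{2^jN}}\le\psi\big(\cdot/(\lambda_02^jN)\big)^2 ,
\]
with $F$ a function of $\Pi_N\phi$. The errors add up to at most a constant times
\[
\sum_{i\ge0}(2^iN)^{-1/2}\log^b(2^iN)\preceq N^{-1/2}.
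\]
Let $j\to\infty$ and use the lower semicontinuity of the total variation norm under weak convergence. This proves the first claim.

It follows that $P^N_\theta$ is the limit of $\widetilde P^{N'}_\theta\circ\Pi_N^{-1}$ as $N'\to\infty$, in total variation and locally uniformly in $\theta$. These laws have densities, and they are continuous in $\theta$ by Scheff\'e's lemma.
\end{proof}

\begin{corollary}\label{cor:Z}
There are polynomials $\pi_N$ of degree at most $8$, with coefficients $\preceq1$ in absolute value, such that
\[
\log Z_N(g,m,h)=\tfrac34g^2J_4+\pi_N(g)+\Psi_N(g,m,h),
\]
where $\Psi_N$ converges locally uniformly to a continuous function on $(0,\infty)\times\R^2$.
\end{corollary}

\begin{proof}
For $2^j\le N<2^{j+1}$, let $\pi_N$ be the sum of the polynomials given by Proposition~\ref{prop:step} along $\Lambda_2\subset\Lambda_4\subset\dots\subset\Lambda_{2^j}\subset\Lambda_N$. The functions $\Psi_N$ so defined are continuous. On compact sets, $|\Psi_{2^{j+1}}-\Psi_{2^j}|+|\Psi_N-\Psi_{2^j}|\lesssim j^b2^{-j/2}$, which is summable in $j$.
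\end{proof}

\section{Parameter Estimation}

Fix $\theta\in\Theta$. In this section $\phi=\sqrt\kappa(u_N-c)$, $v=C_N(0)$ and $A_j=\int\mathrm{He}_j(\phi;v)$. Define $\xi_N=(\xi_{N,1},\xi_{N,2},\xi_{N,3})$ by
\begin{equation}\label{eq:xi}
\xi_{N,1}=\frac{n-\|\phi\|_{H^1}^2}{\sqrt{2n}},\qquad
\xi_{N,2}=\frac{A_4+6gJ_4}{\sqrt{24J_4}},\qquad
\xi_{N,3}=\frac{A_3+6gJ_3A_1}{\sqrt{6J_3}} .
\end{equation}
The rates and the Fisher information will be
\[
(r_{N,1},r_{N,2},r_{N,3})=\big(\sqrt n,\sqrt{J_4},\sqrt{J_3}\big),\qquad
I(\theta)=\mathrm{diag}\Big(\frac1{2\kappa^2},\ \frac3{2\kappa^2\varepsilon^4},\ \frac6{\kappa\varepsilon^2}\Big).
\]
A \emph{local alternative in the direction} $s\in\R^3$ is a sequence $\theta_N\to\theta$ such that $r_{N,i}(\theta_{N,i}-\theta_i)\to s_i$ for $i=1,2,3$. No rate is imposed on the fourth coordinate $a$.

\subsection{Local asymptotic normality}

We first expand the explicit likelihood. The expansion is deterministic, and it will itself imply the central limit theorem for $\xi_N$.

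\begin{proposition}[Likelihood expansion]\label{prop:exp}
Let $\theta_N$ be a local alternative in the direction $s$, and let $\mathcal L_N=\log(d\widetilde P^N_{\theta_N}/d\widetilde P^N_\theta)$. There are deterministic sequences $z_N\to I(\theta)^{1/2}s$ and $\delta_N\to0$ such that, everywhere on $E_N$,
\[
\big|\mathcal L_N-z_N\cdot\xi_N+\tfrac12|z_N|^2\big|\le\delta_N(1+|A_1|+|A_2|).
\]
\end{proposition}

\begin{proof}
Primes refer to $\theta_N$. The sign $\approx$ means equality up to a linear combination of $1,A_1,A_2$ whose coefficients are deterministic and tend to $0$.

Put $\rho=\sqrt{\kappa'/\kappa}$ and $\tau=\sqrt\kappa(c'-c)$, so that $\phi'=\rho(\phi-\tau)$. With $\mathcal H(\phi)=\frac12\|\phi\|_{H^1}^2+\frac g4A_4+\frac M2A_2$, a change of variables gives
\begin{equation}\label{eq:LR}
\mathcal L_N=n\log\rho-\mathcal H'(\phi')+\mathcal H(\phi)-\log\frac{Z_N(g',m',0)}{Z_N(g,m,0)}.
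\end{equation}
Let $\tilde g=\rho^4g'$, $\tilde M=\rho^2M'$ and $w=v(1-\rho^{-2})$. By \eqref{eq:conv},
\begin{gather*}
\rho^2-1=O(N^{-3/2}),\qquad w=O(N^{-1/2}),\qquad \tilde g-g=O(N^{-1/2}),\\
\tau^2=O(1/\log N),\qquad \tilde M-M\to0,\qquad \tilde M=6g\tilde gJ_3+O(1).
\end{gather*}
The Hermite polynomials satisfy
\begin{align*}
\mathrm{He}_2(\rho y;v)&=\rho^2\big(\mathrm{He}_2(y;v)+w\big),\\
\mathrm{He}_4(\rho y;v)&=\rho^4\big(\mathrm{He}_4(y;v)+6w\,\mathrm{He}_2(y;v)+3w^2\big).
\end{align*}
Writing $A_2^\tau=A_2-2\tau A_1+\tau^2$, we obtain
\begin{align*}
\mathcal H'(\phi')={}&\frac{\rho^2}2\big(\|\phi\|_{H^1}^2-2\tau A_1+\tau^2\big)+\frac{\tilde M}2(A_2^\tau+w)\\
&+\frac{\tilde g}4\big(A_4-4\tau A_3+6\tau^2A_2-4\tau^3A_1+\tau^4+6wA_2^\tau+3w^2\big).
\end{align*}
Hence
\[
\mathcal H'(\phi')-\mathcal H(\phi)\approx\frac{\rho^2-1}2\|\phi\|_{H^1}^2+\frac{\tilde g-g}4A_4-\tilde g\tau(A_3+6gJ_3A_1)+3\tilde g^2J_3\tau^2 .
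\]
Next, $n\log\rho=\frac n2(\rho^2-1)-\frac n4(\rho^2-1)^2+o(1)$. In Corollary~\ref{cor:Z} we have $|\pi_N(g')-\pi_N(g)|\preceq N^{-1/2}$ and $\Psi_N(g',m',0)-\Psi_N(g,m,0)\to0$. Since $g'-\tilde g=O(N^{-3/2})$, this gives
\[
\log\frac{Z_N(g',m',0)}{Z_N(g,m,0)}=\frac32gJ_4(\tilde g-g)+\frac34J_4(\tilde g-g)^2+o(1).
\]
Substituting in \eqref{eq:LR}, we get $\mathcal L_N\approx z_N\cdot\xi_N-\frac12|z_N|^2$ with
\[
z_N=\Big((\rho^2-1)\sqrt{n/2},\ \ (g-\tilde g)\sqrt{3J_4/2},\ \ \tilde g\tau\sqrt{6J_3}\Big).
\]
Finally $g=1/(\kappa\varepsilon)$ and $\tilde g=g\rho^2\varepsilon/\varepsilon'$, so that $z_N\to I(\theta)^{1/2}s$.
\end{proof}

\begin{proposition}[Central limit theorem for the scores]\label{prop:score}
Let $\zeta_N=1+|\xi_N|+|A_1|+|A_2|$. For every $t>0$,
\begin{equation}\label{eq:expmom}
\limsup_{N\to\infty}\int e^{t\zeta_N}d\widetilde P^N_\theta<\infty .
\end{equation}
Under every probability measure $Q\ll P_\theta$, the sequence $\zeta_N$ is tight and $\xi_N$ converges in law to $\mathcal N(0,\mathrm{Id}_3)$.
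\end{proposition}

\begin{proof}
Write $\widetilde\E$ for the expectation under $\widetilde P^N_\theta$. By Corollary~\ref{cor:Z},
\[
\widetilde\E\, e^{t_1A_1-t_2A_2/2}=\frac{Z_N(g,m+t_2,t_1)}{Z_N(g,m,0)}
\]
is bounded in $N$ for all $t_1,t_2\in\R$. So $|A_1|+|A_2|$ has bounded exponential moments of all orders.

Since $\widetilde\E e^{\mathcal L_N}=1$, Proposition~\ref{prop:exp} and the Cauchy--Schwarz inequality show that $\widetilde\E e^{z_N\cdot\xi_N/2}$ is bounded for every local alternative. Given $y>0$, take six alternatives for which $z_N\to\pm4ye_i$. For large $N$, the convex hull of the six points $z_N/2$ contains the ball of radius $y$. By convexity, the Laplace transform of $\xi_N$ is bounded on this ball. As $y$ is arbitrary, \eqref{eq:expmom} follows.

Let $F\ge0$ be a bounded measurable function of finitely many modes with $\int F\,dP_\theta=1$. Given $z\in\R^3$, take a local alternative in the direction $I(\theta)^{-1/2}z$. By Proposition~\ref{prop:exp} and \eqref{eq:expmom},
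\[
\widetilde\E\big[Fe^{z\cdot\xi_N-|z|^2/2}\big]=\widetilde\E\big[Fe^{\mathcal L_N}\big]+o(1)=\int F\,d\widetilde P^N_{\theta_N}+o(1).
\]
The right-hand side tends to $1$ by Corollary~\ref{cor:tv}. Convergence of Laplace transforms shows that the law of $\xi_N$ under $F\widetilde P^N_\theta$ tends to $\mathcal N(0,\mathrm{Id}_3)$. By Corollary~\ref{cor:tv} the same holds under $FP_\theta$, and $\zeta_N$ is tight under $FP_\theta$. Every $Q\ll P_\theta$ is a total variation limit of such measures $FP_\theta$, which completes the proof.
\end{proof}

\begin{theorem}[Local asymptotic normality]\label{thm:lan}
For every $\theta\in\Theta$ and every local alternative $\theta_N$ in a direction $s\in\R^3$,
\begin{equation}\label{eq:lan}
\log\frac{dP^N_{\theta_N}}{dP^N_\theta}=s\cdot I(\theta)^{1/2}\xi_N-\frac12\,s\cdot I(\theta)s+o_{P_\theta}(1),
\end{equation}
and $\xi_N\to\mathcal N(0,\mathrm{Id}_3)$ in law under $P_\theta$.
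\end{theorem}

\begin{proof}
By Propositions~\ref{prop:exp} and~\ref{prop:score}, the statement holds for the measures $\widetilde P^N$. By Le Cam's first lemma \cite[Chapter 6]{vdV}, $\widetilde P^N_{\theta_N}$ and $\widetilde P^N_\theta$ are mutually contiguous.

By Corollary~\ref{cor:tv}, $dP^N_\theta/d\widetilde P^N_\theta\to1$ in $\widetilde P^N_\theta$-probability, and $dP^N_{\theta_N}/d\widetilde P^N_{\theta_N}\to1$ in $\widetilde P^N_{\theta_N}$-probability. By contiguity both limits hold in $\widetilde P^N_\theta$-probability, and hence in $P_\theta$-probability. The left-hand side of \eqref{eq:lan} is therefore $\mathcal L_N+o_{P_\theta}(1)$.
\end{proof}

\subsection{The estimators}

The estimators \eqref{eq:est} are almost surely well defined, because $S$ and $\gamma_4$ are nonzero polynomials in $u_N$ and $u_N$ has a density. They involve neither $a$ nor the initial condition.

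\begin{theorem}[Consistency and asymptotic normality]\label{thm:clt}
For every $\theta\in\Theta$, every initial law and every $T>0$,
\[
\Big(\sqrt n(\widehat\kappa_N-\kappa),\ \sqrt{J_4}(\widehat\varepsilon_N-\varepsilon),\ \sqrt{J_3}(\widehat c_N-c)\Big)=I(\theta)^{-1/2}\xi_N+o_{Q_\theta}(1).
\]
In particular \eqref{eq:clt} holds under $Q_\theta$. Along $N=2^j$, the three estimators converge almost surely to $\kappa$, $\varepsilon$ and $c$.
\end{theorem}

\begin{proof}
Since $\int|\nabla\phi|^2=\|\phi\|_{H^1}^2-v-A_2$, we have
\begin{equation}\label{eq:S}
\kappa S=1-\sqrt{2/n}\;\xi_{N,1}+O(N^{-2}\zeta_N).
\end{equation}
The identity $\sum_jA_jt^j/j!=e^{-vt^2/2}\int e^{t\phi}$ shows that the cumulants of $\phi$ of order at least three can be computed as if the $A_j$ were its moments. Thus
\begin{align*}
\kappa^{3/2}\gamma_3&=A_3-3A_1A_2+2A_1^3,\\
\kappa^2\gamma_4&=A_4-4A_1A_3-3A_2^2+12A_1^2A_2-6A_1^4 .
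\end{align*}
By \eqref{eq:xi}, $|A_3|\lesssim\zeta_N\log N$, and
\begin{align}
\frac{\kappa^{3/2}\gamma_3}{6gJ_3}&=-A_1+\frac{\xi_{N,3}}{g\sqrt{6J_3}}+O\Big(\frac{\zeta_N^3}{\log N}\Big),\label{eq:g3}\\
-\frac{\kappa^2\gamma_4}{6gJ_4}&=1-\frac1g\sqrt{\frac2{3J_4}}\;\xi_{N,2}+O\Big(\frac{\zeta_N^4\log N}N\Big).\label{eq:g4}
\end{align}
Using $g\kappa\varepsilon=1$ and $A_1=\sqrt\kappa(\bar u-c)$, we can rewrite \eqref{eq:est} as
\[
\frac{\widehat\kappa_N}\kappa=\frac1{\kappa S},\qquad
\frac{\widehat\varepsilon_N}\varepsilon=(\kappa S)^3\Big(-\frac{\kappa^2\gamma_4}{6gJ_4}\Big)^{-1},\qquad
\sqrt\kappa(\widehat c_N-c)=A_1+\frac{\widehat\varepsilon_N}{\varepsilon(\kappa S)^2}\cdot\frac{\kappa^{3/2}\gamma_3}{6gJ_3}.
\]
By Remark~\ref{rem:equiv}, Proposition~\ref{prop:score} applies to $Q_\theta$. Since $\zeta_N$ is tight, inserting \eqref{eq:S}--\eqref{eq:g4} gives the stated expansion, and \eqref{eq:clt} follows.

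For $N=2^j$ and large $j$, \eqref{eq:expmom} and Corollary~\ref{cor:tv} give $P_\theta(\zeta_N>2\log j)\lesssim j^{-2}$. By the Borel--Cantelli lemma, $\zeta_N=O(\log\log N)$ along this sequence, almost surely for $P_\theta$ and hence for $Q_\theta$. The same formulas then give almost sure convergence.
\end{proof}

It follows that $\widehat\sigma_N^2=2S\widehat\varepsilon_N$ satisfies $\sqrt{J_4}(\widehat\sigma_N^2-\sigma^2)\to\mathcal N(0,\frac83\varepsilon^4)$ in law.

\begin{corollary}[Identifiability]\label{cor:ident}
The laws $Q_\theta$ and $Q_{\theta'}$ are equivalent if $(\varepsilon,\sigma,c)=(\varepsilon',\sigma',c')$, and mutually singular otherwise. In particular, $a$ cannot be estimated consistently from $u(T)$.
\end{corollary}

\begin{proof}
Singularity follows from the almost sure convergence in Theorem~\ref{thm:clt}. If $\theta$ and $\theta'$ differ only in $a$, then
\[
\int\Big(\frac{d\widetilde P^N_{\theta'}}{d\widetilde P^N_\theta}\Big)^2d\widetilde P^N_\theta=\frac{Z_N(g,2m'-m,0)\,Z_N(g,m,0)}{Z_N(g,m',0)^2},
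\]
which is bounded by Corollary~\ref{cor:Z}. The Cauchy--Schwarz inequality and Corollary~\ref{cor:tv} give $P_{\theta'}(A)^2\lesssim P_\theta(A)$ for cylinder sets $A$. The monotone class theorem extends this to all measurable sets. We conclude by symmetry and Remark~\ref{rem:equiv}.
\end{proof}

\subsection{Efficiency}

In equilibrium, Theorem~\ref{thm:lan} makes the convolution and local minimax theorems of H\'ajek and Le Cam available at every $\theta$. Out of equilibrium, the memory of a known initial condition could in principle carry additional information. The next theorem shows that it does not. Its proof adapts Le Cam's argument that superefficiency is confined to null sets; see \cite[Chapter 8]{vdV}.

\begin{theorem}[Efficiency for every initial condition]\label{thm:eff}
Let $i\in\{1,2,3\}$. Let $\ell:\R\to[0,\infty)$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$, and let $\ell_*$ be its mean under $\mathcal N(0,1)$. For any estimators $T_N=T_N(u_N)$ of $\theta_i$, put
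\[
R_N(\theta)=\int\ell\Big(I_{ii}(\theta)^{1/2}\,r_{N,i}\,(T_N-\theta_i)\Big)dQ_\theta .
\]
Then $\limsup_NR_N(\theta)\ge\ell_*$ for Lebesgue almost every $\theta$, and $\liminf_N\sup_{\mathcal U}R_N\ge\ell_*$ for every nonempty open set $\mathcal U\subset\Theta$. For the estimators \eqref{eq:est}, $R_N(\theta)\to\ell_*$ at every $\theta$.
\end{theorem}

\begin{proof}
The last claim follows from Theorem~\ref{thm:clt}. For the other two, fix an arbitrary subsequence and let $\bar R=\limsup R_N$ along it. It suffices to show that $\bar R\ge\ell_*$ almost everywhere.

\emph{Step 1: choice of $\theta$.} Take a countable algebra of cylinder sets that generates the Borel sets. Let $\mathcal F$ be the countable set of nonnegative simple functions over this algebra with rational values. For $f\in\mathcal F$, the function $d_f(\theta)=\|Q_\theta-fP_\theta\|_{\TV}$ is bounded and measurable. Since $Q_\theta\ll P_\theta$, we have $\inf_fd_f(\theta)=0$ for every $\theta$.

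For $s\in\mathbb Q^3$ let $t_N(s)=(s_1/r_{N,1},s_2/r_{N,2},s_3/r_{N,3},0)$. Translations are continuous in $L^1_{\mathrm{loc}}(\Theta)$, and $(R_N-\bar R)^+\to0$ pointwise and boundedly. Hence
\[
d_f(\cdot+t_N(s))\to d_f,\qquad \big(R_N(\cdot+t_N(s))-\bar R\big)^+\to0
\]
in $L^1_{\mathrm{loc}}(\Theta)$. Along a further subsequence, these limits hold at almost every $\theta$ for all $f\in\mathcal F$ and $s\in\mathbb Q^3$ simultaneously. Fix such a $\theta$.

\emph{Step 2: the likelihood out of equilibrium.} Let $s\in\mathbb Q^3$ and $\theta_N=\theta+t_N(s)$. By Step 1 we can choose $f_N\in\mathcal F$, depending only on $u_N$, such that $d_{f_N}(\theta)+d_{f_N}(\theta_N)\to0$. Put
\[
q=\frac{dQ_\theta}{dP_\theta},\qquad q_N=\frac{dQ^N_\theta}{dP^N_\theta},\qquad q_N'=\frac{dQ^N_{\theta_N}}{dP^N_{\theta_N}} .
\]
Both $f_N$ and $q_N$ tend to $q$ in $L^1(P_\theta)$. Moreover $q_N'-f_N\to0$ in $P_{\theta_N}$-probability. By the contiguity that follows from Theorem~\ref{thm:lan}, this also holds in $P_\theta$-probability. Hence $q_N'/q_N\to1$ in $Q_\theta$-probability. With $z=I(\theta)^{1/2}s$, we deduce from \eqref{eq:lan} that
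\[
\log\frac{dQ^N_{\theta_N}}{dQ^N_\theta}=z\cdot\xi_N-\frac12|z|^2+o_{Q_\theta}(1).
\]

\emph{Step 3: the limit experiment.} Let $\eta_N=I_{ii}(\theta)^{1/2}r_{N,i}(T_N-\theta_i)$. Along a further subsequence, $(\xi_N,\eta_N)$ converges in law under $Q_\theta$ to a pair $(\xi,\eta)$ in $\R^3\times[-\infty,\infty]$, where $\xi$ is standard Gaussian. Extend $\ell$ continuously to $\pm\infty$. Le Cam's third lemma and Step 1 give
\[
\E\Big[\ell(\eta-z_i)\,e^{z\cdot\xi-|z|^2/2}\Big]=\lim R_N(\theta_N)\le\bar R(\theta)
\]
for a dense set of $z$. By continuity, the left-hand side is at most $\bar R(\theta)$ for all $z\in\R^3$. It is the risk of a randomised estimator of $z_i$ based on one observation from $\mathcal N(z,\mathrm{Id}_3)$. The minimax risk in that problem is $\ell_*$ \cite[Section 8.4]{vdV}. Allowing the values $\pm\infty$ cannot lower it, since $\ell$ is maximal there. Thus $\bar R(\theta)\ge\ell_*$.
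\end{proof}

\begin{remark}
If $\sigma$ is known, as in \cite{COT}, then $\frac12\sigma^2\widehat\kappa_N$ estimates $\varepsilon$ at the faster rate $\sqrt n$, with asymptotic variance $2\varepsilon^2$. Theorem~\ref{thm:lan} with $s_2=0$ shows that this is the information bound of that submodel in equilibrium. Not knowing $\sigma$ therefore costs a factor of order $N$ in precision in dimension three, while in lower dimensions it makes estimation from a snapshot impossible. Our proofs use exact observation of the low modes on the whole torus. Measurement errors and observation of a subdomain are not covered.
\end{remark}

\section{Appendix: proofs of the deterministic estimates}

\section*{Appendix A: proof of Lemma~\ref{lem:graph}}

Let $|x|<1$ denote the distance to $0$ in $\T$, and put $d(x)=\max(|x|,1/N)$. The periodic heat kernel satisfies $p_t(x)\lesssim1+(|x|+\sqrt t)^{-3}$. Hence $\mathcal G=\int_{N^{-2}}^\infty e^{-t}p_t\,dt$ satisfies $0\le\mathcal G\lesssim1/d$. Its Fourier coefficients $e^{-\omega_k/N^2}/\omega_k$ are positive, and they are $\gtrsim\omega_k^{-1}$ on $\Lambda_{3LN}$. Attach a point of $\T$ to each vertex, and let $x_e$ be the difference between the endpoints of the edge $e$. Integrating over all these points,
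\begin{equation}\label{eq:pos}
\mathcal I(\Gamma)\lesssim\int\prod_e\mathcal G(x_e)\,dx\lesssim\int\prod_ed(x_e)^{-1}dx .
\end{equation}

For a set $\mathcal B$ of vertices, let $e(\mathcal B)$ be the number of edges inside $\mathcal B$, and let $\delta(\mathcal B)=e(\mathcal B)-3(|\mathcal B|-1)$. Let $\bar\delta$ be the maximum of $\sum_{\mathcal B}\delta(\mathcal B)$ over all partitions of the vertex set.

Fix the points, and let $\mathsf T$ be a minimal spanning tree of the complete graph on them. For $y>0$, join two points if their distance is at most $y$, and consider the partition into connected clusters. By minimality, $\mathsf T$ has exactly $\sum_{\mathcal B}(|\mathcal B|-1)$ edges of length at most $y$. Every edge of $\Gamma$ of length at most $y$ lies inside a cluster. Therefore
\[
\#\{e\in\Gamma:|x_e|\le y\}\le\bar\delta+3\,\#\{f\in\mathsf T:|x_f|\le y\}.
\]
Integrate this against $dy/y$ over $[1/N,1]$ and exponentiate. The result is
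\[
\prod_{e\in\Gamma}d(x_e)^{-1}\le N^{\bar\delta}\prod_{f\in\mathsf T}d(x_f)^{-3}.
\]
Now sum over all possible trees and integrate leaf by leaf, using $\int d^{-3}\lesssim\log N$. By \eqref{eq:pos}, $\mathcal I(\Gamma)\preceq N^{\bar\delta}$.

It remains to bound $\bar\delta$. Singletons have $\delta=0$, because there are no loops. Let $q(\mathcal B)$ be the number of vertices of degree $6$ in $\mathcal B$. Counting degrees gives $2e(\mathcal B)\le4|\mathcal B|+2q(\mathcal B)$, that is,
\[
\delta(\mathcal B)\le3-|\mathcal B|+q(\mathcal B).
\]
Since $\Gamma$ is connected, the inequality is strict unless $\mathcal B$ is the whole vertex set. So $\delta(\mathcal B)\le q(\mathcal B)$, except possibly when $\mathcal B$ is the whole vertex set and has two elements. In that case $\delta(\mathcal B)\le q+1$, and $\delta(\mathcal B)\le0$ if there are at most three edges. This proves the lemma. \qed

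\section*{Appendix B: proof of \eqref{eq:conv} and \eqref{eq:D}}

We have $\widehat{C^2}(k)\le\sum_l\omega_l^{-1}\omega_{k-l}^{-1}$. Split the sum into the region $|l|\le|k|/2$, the region $|k-l|\le|k|/2$, and the rest, where $|l|\asymp|k-l|\gtrsim|k|$. Each part is $\lesssim\omega_k^{-1/2}$. For $k\in\Lambda_{3LN}$, H\"older's inequality then gives
\[
\widehat{C^3}(k)\lesssim\sum_{l\in\Lambda_{LN}}\omega_l^{-1}\omega_{k-l}^{-1/2}\le\sum_{l\in\Lambda_{4LN}}\omega_l^{-3/2}\lesssim\log N ,
\]
and $\widehat{C^3}$ vanishes elsewhere. If $C=C_N$ and $|k|_\infty\le N/2$, the terms with $|l|_\infty\le|k|_\infty$ alone give $\widehat{C_N^2}(k)\gtrsim\omega_k^{-1/2}$. Since
\[
J_3=\sum_{k\in\Lambda_N}\omega_k^{-1}\widehat{C_N^2}(k),\qquad J_4=\sum_{k\in\Lambda_{2N}}\widehat{C_N^2}(k)^2,
\]
we obtain $J_3\asymp\log N$ and $J_4\asymp N$. This proves \eqref{eq:conv}.

The symbol $\widehat D=(\chi_1-\chi_0)/\omega$ is supported in $N/L<|k|_\infty\le LN$, so $\widehat D\lesssim N^{-2}$. Since $\sum_k\widehat C(k)\lesssim N$, we get $\widehat{DC}\lesssim N^{-1}$ and $\widehat{DC^2}\lesssim1$. The latter proves the last bound in \eqref{eq:D} when $|k|_\infty>N/(2L)$.

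Near the support of $\widehat D$ we have $|\omega_{l+e_i}^{-1}-\omega_l^{-1}|\lesssim N^{-3}$. Together with admissibility, this gives $\sum_l|\widehat D(l+e_i)-\widehat D(l)|\lesssim1$, and hence $\sum_l|\widehat D(l-k)-\widehat D(l)|\lesssim|k|$. Now
\[
\widehat{DC^2}(k)-\widehat{DC^2}(0)=\sum_l\big(\widehat D(l-k)-\widehat D(l)\big)\widehat{C^2}(l).
\]
If $|k|_\infty\le N/(2L)$, only frequencies with $|l|_\infty\ge N/(2L)$ contribute, and for these $\widehat{C^2}(l)\lesssim N^{-1}$. The sum is therefore $O(|k|/N)$, which completes the proof of \eqref{eq:D}. \qed

\end{document}
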